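\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{Unifying Farkas lemma and S-lemma:\\ a short proof by one quadratic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the U-lemma of Yang, Xia and Wang, an alternative
theorem that contains both the nonlinear Farkas lemma and S-lemma. The proof
chooses a root of one scalar quadratic equation and then separates a point from
a convex set.
\end{abstract}

\section{Introduction}
Farkas lemma \cite{Farkas} says that the infeasibility of a linear system is
always certified by nonnegative multipliers. Under Slater's condition the same
is true of a convex system \cite[Section 21]{Rock}. For nonconvex systems the
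basic result is Yakubovich's S-lemma \cite{Yak}, which provides a multiplier
for two quadratic inequalities. Its classical proof uses Dines's theorem
\cite{Dines} that two quadratic forms have a convex joint range, followed by a
further argument to admit linear terms; see the survey \cite{PT}.

Yang, Xia and Wang \cite{YXW} merged the convex and the quadratic results into
one theorem, the U-lemma. The obstacle is that the joint range
$M=\{(f(x),g(x)):x\in\R^n\}$ of two nonhomogeneous quadratic functions may be
nonconvex. Their proof therefore starts from the classification of such ranges
by Flores-Baz\'an and Opazo \cite{FO}. If $M$ is convex, they apply separation.
If not, they pass to a normal form of $(f,g)$, which is treated either by a
square-root substitution and the convex Farkas lemma, or by checking five sign
patterns. (A journal account is \cite{YWX}. We have not seen its full text, and
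our comparison refers to \cite{YXW}.)

A shorter route can be assembled from the literature, because separation needs
only the convexity of $M+\R^2_+$. This convexity was stated by Tuy and Tuan
\cite[Corollary 10]{TT}. Flores-Baz\'an and Opazo pointed out a gap in that
argument and proved the statement within their study of $M$
\cite[Theorem 4.19]{FO}. Quoting it would only move the difficulty elsewhere.
The simplest self-contained proof of it that we know is due to Nguyen
\cite[Theorem 3.2]{Nguyen}. It classifies the image of a line under $(f,g)$ as
a point, a ray, a line or a parabola, establishes two lemmas on chords and rays
of parabolas, and ends with a case analysis in the plane.

The aim of this paper is a complete proof of U-lemma that needs neither
classification. We replace the plane geometry by the following observation.
On a line, the two inequalities required for the convexity of $M+\R^2_+$ both
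have the form $\alpha(s^2-\sigma)+\beta s\le0$, with the same $\sigma>0$. If we
turn one with $\alpha\neq0$ into an equation, then the other prescribes only
the sign of $s$, and the equation has a root of each sign.

Several ingredients have precedents. Restriction to a line is used by Hauser
\cite{Hauser} and in \cite{FO,Nguyen}. The closest computation is the
one-dimensional analysis in \cite[Proposition 4.1 and Lemma 4.2 of the arXiv
version]{FO}, which contains the averaging identity used below and settles one
of its cases by a quadratic equation. A quadratic with roots of opposite signs
also drives the rank-one decomposition of Sturm and Zhang \cite{SZ}. The
separation step is the standard one \cite{FGH}, applied to a map that is
convexlike in the sense of Fan \cite{Fan}; see also \cite{DH}. Our contribution
is the short proof of Lemma~\ref{lem}, whose statement is known, and the
resulting proof of U-lemma.

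Section 2 fixes the notation and states the one result that we quote. Section 3
contains the whole proof. Section 4 records two quick consequences, and
Section 5 concludes.

\section{Preliminaries}
Inequalities between vectors, strict or not, are understood in every
coordinate, and $\R_+=[0,\infty)$. Convex functions are real-valued on their
stated domains. A quadratic function on $\R^n$ is a polynomial of degree at
most two.

We quote only the separation theorem, in the following form.

\begin{theorem}[{\cite[Theorem 11.3]{Rock}}]\label{sep}
If $C\subseteq\R^k$ is nonempty and convex and $0\notin C$, then some nonzero
$\gamma\in\R^k$ satisfies $\gamma^Tu\ge0$ for all $u\in C$.
\end{theorem}

\section{A short proof of the unified alternative lemma}
We first show that two quadratic functions always satisfy the convexity
inequality at a common point.

\begin{lemma}\label{lem}
Let $f,g$ be quadratic functions on $\R^n$. For all $x,y\in\R^n$ and
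$t\in(0,1)$ there is a $w\in\R^n$ with
\begin{equation}\label{mix}
f(w)\le tf(x)+(1-t)f(y),\qquad g(w)\le tg(x)+(1-t)g(y).
\end{equation}
\end{lemma}

\begin{proof}
Put $w_s=tx+(1-t)y+s(x-y)$ and $\sigma=t(1-t)>0$, and write
\[
f(w_s)=\alpha_1s^2+\beta_1s+f(w_0),\qquad
g(w_s)=\alpha_2s^2+\beta_2s+g(w_0).
\]
Since $x=w_{1-t}$ and $y=w_{-t}$, the right-hand sides in \eqref{mix} equal
$f(w_0)+\alpha_1\sigma$ and $g(w_0)+\alpha_2\sigma$. So it suffices to find
$s\in\R$ with
\[
\alpha_1(s^2-\sigma)+\beta_1s\le0,\qquad \alpha_2(s^2-\sigma)+\beta_2s\le0.
\]
If $\alpha_1=\alpha_2=0$, take $s=0$. Otherwise, by symmetry, let
$\alpha_1\ne0$. The equation $s^2-\sigma=-(\beta_1/\alpha_1)s$ has a positive
and a negative root, because $\sigma>0$. At both roots the first expression
vanishes and the second equals $(\beta_2-\alpha_2\beta_1/\alpha_1)s$, which is
nonpositive at one of them.
\end{proof}

The next statement is the main theorem of \cite{YXW}, except that the Slater
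point $\widetilde z$ need not lie in the relative interior of $\Omega$, and $z$
need not have the same dimension as $x$.

\begin{theorem}[U-lemma]\label{U}
Let $f,g$ be quadratic functions on $\R^n$, and let $q_0,\dots,q_m$, $m\ge1$,
be convex functions on a convex set $\Omega\subseteq\R^\ell$. Suppose that some
$(\widetilde x,\widetilde z)\in\R^n\times\Omega$ satisfies
\begin{equation}\label{slater}
g(\widetilde x)+q_1(\widetilde z)<0,\qquad q_i(\widetilde z)<0\quad(i=2,\dots,m).
\end{equation}
Then {\rm(i)} holds if and only if {\rm(ii)} holds:
\begin{itemize}
\item[\rm(i)] No pair $(x,z)\in\R^n\times\Omega$ satisfies
\[
f(x)+q_0(z)<0,\qquad g(x)+q_1(z)\le0,\qquad q_i(z)\le0\quad(i=2,\dots,m).
\]
\item[\rm(ii)] For some $\mu_1,\dots,\mu_m\ge0$,
\[
f(x)+\mu_1g(x)+q_0(z)+\sum_{i=1}^m\mu_iq_i(z)\ge0
\qquad\text{for all }(x,z)\in\R^n\times\Omega.
\]
\end{itemize}
\end{theorem}

\begin{proof}
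A solution of the system in (i) makes the expression in (ii) negative, so (ii)
implies (i). Conversely, assume (i) and define
\begin{align*}
h(x,z)&=\bigl(f(x)+q_0(z),\ g(x)+q_1(z),\ q_2(z),\dots,q_m(z)\bigr),\\
C&=\{u\in\R^{m+1}:\ h(x,z)<u\text{ for some }(x,z)\in\R^n\times\Omega\}.
\end{align*}
The set $C$ is nonempty, and $0\notin C$ by (i). It is also convex. Indeed, let
$h(x,z)<u$, $h(y,z')<u'$ and $t\in(0,1)$. With $w$ from Lemma~\ref{lem}, the
inequalities \eqref{mix} and the convexity of the $q_i$ give
\[
h\bigl(w,\,tz+(1-t)z'\bigr)\le t\,h(x,z)+(1-t)\,h(y,z')<tu+(1-t)u'.
\]
Theorem~\ref{sep} now provides $\gamma=(\gamma_0,\dots,\gamma_m)\ne0$ with
\[
\gamma^T\bigl(h(x,z)+r\bigr)\ge0
\qquad\text{for all }(x,z)\in\R^n\times\Omega\text{ and all vectors }r>0.
\]
Letting $r_i\to\infty$ with the other coordinates fixed gives $\gamma_i\ge0$
for each $i$. Letting $r\to0$ gives $\gamma^Th\ge0$ on $\R^n\times\Omega$. If
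$\gamma_0$ were zero, \eqref{slater} would give
$\gamma^Th(\widetilde x,\widetilde z)<0$. Hence $\gamma_0>0$, and (ii) holds
with $\mu_i=\gamma_i/\gamma_0$.
\end{proof}

\begin{remark}
The case $m=1$, $q_0=q_1=0$ is the nonhomogeneous S-lemma, and the case
$f=g=0$ is the nonlinear Farkas lemma. The proof uses neither of them, nor
Dines's theorem.
\end{remark}

\begin{remark}\label{dim}
Lemma~\ref{lem} takes place on a line, and the separation takes place in
$\R^{m+1}$. Both proofs therefore remain valid, word for word, when $\R^n$ and
$\R^\ell$ are replaced by arbitrary real vector spaces. A function is then
called quadratic if it is a polynomial of degree at most two on every line.
\end{remark}

\section{Applications}
Nothing in this section is needed for the proof above. We recover the convexity
theorem that Lemma~\ref{lem} replaces, and we illustrate Remark~\ref{dim} on a
problem from \cite{YXW}.

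\subsection{Joint range of two quadratic functions}
Let $F=(f,g)^T$ and $M=F(\R^n)$. Let $K=T\R^2_+$ be the cone generated by the
columns of an invertible $2\times2$ matrix $T$. The two components of $T^{-1}F$
are quadratic, so Lemma~\ref{lem} applied to them yields
\[
tF(x)+(1-t)F(y)\in F(w)+K\subseteq M+K.
\]
As $K$ is a convex cone, it follows that $M+K$ is convex. By Remark~\ref{dim}
the same holds on a Hilbert space, which is \cite[Theorem 3.2]{Nguyen}.

\subsection{The $p$-regularized subproblem in a Hilbert space}
Let $A$ be a bounded self-adjoint operator on a real Hilbert space $H$, let
$b\in H$ and $p>2$, and put $Q(x)=\langle x,Ax\rangle+\langle b,x\rangle$. The
value $v=\inf_{x\in H}\{Q(x)+\|x\|^p\}$ is finite because $p>2$. For
$\lambda\ge0$ define the concave function
\[
D(\lambda)=\inf_{x\in H}\{Q(x)+\lambda\|x\|^2\}
+\min_{z\ge0}\{z^{p/2}-\lambda z\}\in[-\infty,\infty).
\]
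Choosing $z=\|x\|^2$ shows that $D(\lambda)\le v$. For the reverse inequality,
follow \cite[Section 4.1]{YXW} and take
\[
f=Q-v,\quad g=\|\cdot\|^2,\quad q_0(z)=z^{p/2},\quad q_1(z)=-z,\quad\Omega=\R_+.
\]
Condition \eqref{slater} holds at $(0,1)$. Statement (i) holds because
$\|x\|^2\le z$ implies $\|x\|^p\le z^{p/2}$. By Theorem~\ref{U} and
Remark~\ref{dim}, $D(\mu_1)\ge v$ for some $\mu_1\ge0$. Thus
$v=\max_{\lambda\ge0}D(\lambda)$, and the reduction in \cite{YXW} to a
univariate concave maximization does not depend on finite dimension.

\section{Conclusion}
The nonconvex part of U-lemma comes down to choosing between the two roots of a
quadratic equation. After that choice, the usual proof for convex systems
applies unchanged, and one never has to decide whether the joint range of $f$
and $g$ is convex.

\end{document}
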